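# Optimal weak Poincaré inequality comparisons for Ideal and Hybrid Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power, Rudolf, Sprungk and Wang compared the Dirichlet forms of Ideal and Hybrid Slice Sampling by averaging weak Poincaré inequalities of the on-slice kernels. We replace their comparison function by one that is never larger and can decay at a faster order. For every target with an atomless reference measure, and all suitably normalised on-slice inequalities, the new function is optimal up to a factor 4. Up to universal constants, we evaluate it explicitly and also determine the worst-case weak Poincaré inequality of the hybrid sampler itself, with no assumption on the ideal one. The examples include Independent Metropolis, Hit-and-Run within slice sampling, and on-slice kernels without a spectral gap.

## 1 Introduction

Slice sampling [11] is a Markov chain Monte Carlo method for a distribution of the form

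$$\pi(\mathrm dx)=c^{-1}\varpi(x)\,\nu(\mathrm dx),\qquad c=\int_{\mathsf G}\varpi\,\mathrm d\nu\in(0,\infty),$$

where $\nu$ is a $\sigma$-finite measure on $(\mathsf G,\mathcal G)$ and $\varpi\colon\mathsf G\to(0,\infty)$. From a state $x$, one draws a level $t$ uniformly from $(0,\varpi(x))$ and then moves within the slice $\mathsf G(t)=\{\varpi>t\}$. *Ideal* Slice Sampling, with kernel $U$, draws the new state from $\nu_t$, the normalised restriction of $\nu$ to $\mathsf G(t)$. Since this is seldom feasible, *Hybrid* Slice Sampling, with kernel $H$, makes one step of a $\nu_t$-invariant kernel $H_t$ instead.

The main theorem of Power, Rudolf, Sprungk and Wang [12, Section 3.1] bounds the cost of this substitution. Suppose that each $H_t$ is reversible and positive and satisfies a weak Poincaré inequality (WPI) with function $\widetilde\beta(\cdot,t)$. Then the Dirichlet forms satisfy

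$$\mathcal E_\pi(H,f)\le\mathcal E_\pi(U,f)\le s\,\mathcal E_\pi(H,f)+\beta(s)\|f\|_{\mathrm{osc}}^2,\qquad \beta(s):=\frac1c\int\widetilde\beta(s,t)\,m(t)\,\mathrm dt, \tag{1}$$

where $m(t)=\nu(\mathsf G(t))$. The first inequality is attained by $H=U$. The second can give the wrong polynomial exponent, as an example in [12] shows.

We ask for the best function that can replace $\beta$, given the same information $(m,\widetilde\beta)$. Theorem 4 answers this up to a factor 4. It provides a function $\beta_\star\le\beta$, an explicit formula for $\beta_\star$ up to constants, and on-slice kernels showing that nothing below $\beta_\star/4$ is possible. The comparison needs neither reversibility, positivity nor irreducibility. The converse needs an atomless $\nu$ and a normalisation of $\widetilde\beta$ which does not change $\beta(s)$ for $s\ge1$. Theorem 8 solves the corresponding problem for the WPI of $H$ itself. Optimality is always meant in the worst case over on-slice kernels with the given $\widetilde\beta$; a particular sampler may do better.

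The loss in (1) has the following source. Averaging treats $f$ as if it could be extremal on every slice at once. However, for $0\le f\le1$ the function $t\mapsto m(t)\operatorname{Var}_{\nu_t}(f)$ is nonincreasing, and it decreases no faster than $m$. Each constraint can change the exponent. We show that, up to a factor 4, there is no further constraint to exploit.

*Outline:* Section 2 collects the tools. Section 3 states and proves the results. Section 4 treats four groups of examples.

### 1.1 Related work

WPIs were developed for semigroups in [16] and for the comparison of Markov chains in [1]. In the geometric regime, hybrid and ideal samplers are compared in [2] under a uniform bound on the inner spectral gaps. Łatuszyński and Rudolf [5] and Qin, Ju and Wang [15] relax this by averaging on-slice convergence rates over the levels below $\varpi(x)$. Such averages appear here too. Their conditions are uniform in $x$ and concern spectral gaps.

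In the subgeometric regime, (1) has counterparts for general decompositions [13], deterministic-scan Metropolis-within-Gibbs samplers [4, Lemma 3.2] and mixture targets [14, Theorem 11 and Corollary 15]. The bounds of [4, 14] integrate the local functions as in (1) and then chain the result with a WPI for an ideal chain. For slice sampling, Section 4 shows that each of these two steps can lose in the exponent.

Several techniques are borrowed. The optimised form of a WPI and the estimate (12) come from [1], where the latter is used for Independent Metropolis. Proposition 11 uses an argument in the style of F. Riesz's rising sun lemma. The proof of Theorem 8 combines Maz'ya's truncation method [7] with the Hardy inequality [8, 9], following the treatment of WPIs on the line in [3]. That the spectral gap of $U$ depends only on $m$ was shown in [10].

## 2 Preliminaries

Let $\eta$ be a probability measure and $P$ an $\eta$-invariant Markov kernel. We write $\|f\|_{\mathrm{osc}}=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$ and

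$$\mathcal E_\eta(P,f)=\langle f-Pf,f\rangle_\eta=\frac12\iint(f(x)-f(y))^2P(x,\mathrm dy)\,\eta(\mathrm dx).$$

A reversible $P$ is *positive* if $\langle Pf,f\rangle_\eta\ge0$ for all $f\in\mathrm L^2(\eta)$. Recall Popoviciu's inequality $\operatorname{Var}_\eta(f)\le\|f\|^2_{\mathrm{osc}}/4$.

For $I=[a,b]$ put $f_I=\min\{\max\{f,a\},b\}$. If the intervals $I_i$ have disjoint interiors, then $\sum_i|f_{I_i}(x)-f_{I_i}(y)|\le|f(x)-f(y)|$, and hence

$$\sum_i\mathcal E_\eta(P,f_{I_i})\le\mathcal E_\eta(P,f). \tag{2}$$

We use Sierpiński's theorem: for an atomless measure, a set of finite measure has subsets of every smaller measure. We also use the discrete Hardy inequality.

**Lemma 1** ([8, 9]). *Let $a_j\ge0$ and $\kappa_j\in(0,\infty)$ for $0\le j<N\le\infty$. Put $A=\sup_j\big(\sum_{i\ge j}a_i\big)\big(\sum_{i\le j}\kappa_i^{-1}\big)$. Then for all $d_i\ge0$,*

$$\sum_ja_j\Big(\sum_{i\le j}d_i\Big)^2\le4A\sum_i\kappa_id_i^2 .$$

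### 2.1 Weak Poincaré inequalities and convergence rates

The smallest function $b$ for which $\operatorname{Var}_\eta(f)\le s\,\mathcal E_\eta(P,f)+b(s)\|f\|_{\mathrm{osc}}^2$ holds for all $s>0$ and all bounded $f$ is

$$\beta_P(s):=\sup_{0\le f\le1}\big[\operatorname{Var}_\eta(f)-s\,\mathcal E_\eta(P,f)\big].$$

Let $P$ be reversible and positive, and put $\alpha_P(n)=\sup_{0\le f\le1}\operatorname{Var}_\eta(P^nf)$. If $\beta_P(s)\le Cs^{-a}$ for all $s$, then $\alpha_P(n)\le C(1+a)^{1+a}n^{-a}$; see [1] and [12, Section 2.1]. Conversely, $\alpha_P(n)\ge\beta_P(2n)$, by the spectral theorem and $x^{2n}\ge1-2n(1-x)$. Thus $\beta_P$ determines the polynomial rate of convergence.

## 3 Hybrid and Ideal Slice Sampling

As in [12], assume that $\|\varpi\|_\infty:=\sup\varpi$ equals $\operatorname{ess\,sup}_\nu\varpi$, and let $\mathsf T=(0,\|\varpi\|_\infty)$. The function $m$ is nonincreasing and right-continuous on $(0,\infty)$. It vanishes outside $\mathsf T$ and satisfies $m(t)\le c/t$. The measure $\mu(\mathrm dt)=c^{-1}m(t)\,\mathrm dt$ is a probability on $\mathsf T$, and $\pi=\int\nu_t\,\mu(\mathrm dt)$.

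**Setting.** Let $(H_t)_{t\in\mathsf T}$ be a jointly measurable family in which $H_t$ is a $\nu_t$-invariant Markov kernel on $\mathsf G(t)$. Define

$$U(x,\cdot)=\frac1{\varpi(x)}\int_0^{\varpi(x)}\nu_t\,\mathrm dt,\qquad H(x,\cdot)=\frac1{\varpi(x)}\int_0^{\varpi(x)}H_t(x,\cdot)\,\mathrm dt .$$

By Tonelli's theorem both kernels are $\pi$-invariant and, as in [12, Section 3.2],

$$\mathcal E_\pi(U,f)=\int_{\mathsf T}\operatorname{Var}_{\nu_t}(f)\,\mu(\mathrm dt),\qquad\mathcal E_\pi(H,f)=\int_{\mathsf T}\mathcal E_{\nu_t}(H_t,f)\,\mu(\mathrm dt). \tag{3}$$

The best comparison function for a given $H$ is

$$\beta_{U|H}(s):=\sup_{0\le f\le1}\big[\mathcal E_\pi(U,f)-s\,\mathcal E_\pi(H,f)\big].$$

Since $\mathcal E_\pi(U,f)\le\operatorname{Var}_\pi(f)$, we have $\beta_{U|H}\le\beta_H$. If $U$ has spectral gap $\gamma_U>0$, then also $\beta_H(s)\le\gamma_U^{-1}\beta_{U|H}(\gamma_Us)$.

### 3.1 Optimal comparison results

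A *profile* is a measurable function $\widetilde\beta\colon(0,\infty)\times\mathsf T\to[0,1/4]$ that is nonincreasing in its first argument. It need not tend to zero.

**Assumption 1.** *For a profile $\widetilde\beta$, almost every $t\in\mathsf T$, all $r>0$ and all $g\colon\mathsf G(t)\to[0,1]$,*

$$\operatorname{Var}_{\nu_t}(g)\le r\,\mathcal E_{\nu_t}(H_t,g)+\widetilde\beta(r,t).$$

Let $\mathcal H(\widetilde\beta)$ be the set of kernels $H$ whose on-slice kernels satisfy Assumption 1 and are also reversible and positive. When $\widetilde\beta(r,t)\to0$ as $r\to\infty$, this is the class considered in [12]. We call $\widetilde\beta$ *normalised* if $\widetilde\beta(r,t)=1/4$ for $r<1$. Normalising only discards the inequalities with $r<1$.

Define the on-slice rate at variance $v$ by $k_t(0)=0$ and

$$k_t(v):=\sup_{r>0}\frac1r\Big(1-\frac{\widetilde\beta(r,t)}v\Big)_+\in[0,\infty],\qquad v>0 .$$

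Thus $vk_t(v)$ is the function $K^*$ of [1]. The rate is nondecreasing in $v$ and infinite for $v>1/4$. It is jointly measurable, since the supremum may be taken over rational $r$. By definition,

$$v\,(1-rk_t(v))_+\le\widetilde\beta(r,t)\qquad(v\ge0,\ r>0). \tag{4}$$

Under Assumption 1, for almost every $t$,

$$0\le g\le1\ \text{ and }\ \operatorname{Var}_{\nu_t}(g)\ge v\quad\Longrightarrow\quad\mathcal E_{\nu_t}(H_t,g)\ge v\,k_t(v). \tag{5}$$

**Definition 2.** A function $V$ on $(0,\infty)$ is *admissible* if both $V$ and $m-V$ are nonnegative and nonincreasing. Put

$$J_s(V):=\frac1c\int_{\mathsf T}V(t)\Big[1-s\,k_t\Big(\frac{V(t)}{m(t)}\Big)\Big]\mathrm dt,\qquad\beta_\star(s):=\sup_{V\text{ admissible}}J_s(V).$$

For admissible $V$ and $t<u$ we have $0\le V(t)-V(u)\le m(t)-m(u)$. Hence $V$ is right-continuous, and $V(t)=\sigma_V((t,\infty))$ for a measure $\sigma_V\le\nu\circ\varpi^{-1}$. For measurable $\gamma\ge0$, Tonelli's theorem gives

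$$\int_0^\infty V(t)\,(1-s\gamma(t))\,\mathrm dt=\int\Big(u-s\int_0^u\gamma(t)\,\mathrm dt\Big)\sigma_V(\mathrm du). \tag{6}$$

The next quantity involves no optimisation over functions.

**Definition 3.** For $u\in\mathsf T$ let

$$z_s(u):=\sup\Big\{z\ge0:\ \frac1u\int_0^uk_t\Big(\frac z{m(t)}\Big)\mathrm dt\le\frac1s\Big\}.$$

Set $z_s=m=0$ on $[\|\varpi\|_\infty,\infty]$, and define

$$\hat z_s(u):=\inf_{u\le v\le\infty}\big[z_s(v)+m(u)-m(v)\big],\qquad\beta_\circ(s):=\frac1c\int_{\mathsf T}\hat z_s(u)\,\mathrm du .$$

Note that $0\le\hat z_s\le\min\{z_s,m\}$. Also $\hat z_s-m$ is nondecreasing, so $\hat z_s$ is measurable. Informally, $z_s(u)$ is the largest $\nu$-mass at height $u$ which the profile allows to stay trapped for $s$ steps.

**Theorem 4.** *Let $\widetilde\beta$ be a profile and let $\beta$ be as in (1).*

*(i) Under Assumption 1, for all $s>0$ and all bounded $f$,*

$$\mathcal E_\pi(U,f)\le s\,\mathcal E_\pi(H,f)+\beta_\star(s)\,\|f\|_{\mathrm{osc}}^2 . \tag{7}$$

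*(ii) The function $\beta_\star$ is nonincreasing, $\beta_\star\le\beta$, and*

$$\tfrac14\beta_\circ(4s)\le\beta_\star(s)\le\beta_\circ(s). \tag{8}$$

*(iii) Let $\nu$ be atomless and $\widetilde\beta$ normalised. Let $\varepsilon\in(0,1)$, and let $(s_i,\theta_i)$ be at most countably many pairs of positive numbers with $\sum_i\theta_i\le1$. Then there is an $H\in\mathcal H(\widetilde\beta)$ such that*

$$\beta_{U|H}(s_i)\ge\tfrac14(1-\varepsilon)\,\theta_i\,\beta_\star(s_i)\qquad\text{for all }i .$$

Parts (i) and (ii) contain the second inequality of (1). Part (iii) shows that little room for improvement remains, even if one sampler has to serve for all $s$.

**Corollary 5.** *Let $\nu$ be atomless and $\widetilde\beta$ normalised. Then*

$$\tfrac14\beta_\star(s)\le\sup_{H\in\mathcal H(\widetilde\beta)}\beta_{U|H}(s)\le\beta_\star(s)\qquad\text{for all }s>0 .$$

*Moreover, a single $H\in\mathcal H(\widetilde\beta)$ satisfies $\beta_{U|H}(s)\ge\beta_\star(2s)/(8\log_2^2(4s))$ for all $s\ge1$.*

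*Proof.* For the first claim use (i), and (iii) with the single pair $(s,1)$ and $\varepsilon\downarrow0$. For the second, take $\varepsilon=1/2$, $s_i=2^i$ and $\theta_i=1/(i(i+1))$ for $i\ge1$. Given $s$, choose $i$ with $s<2^i\le2s$ and use monotonicity. ∎

When the on-slice information consists of spectral gaps, $\beta_\star$ has a simpler description.

**Corollary 6.** *Let $\gamma\colon\mathsf T\to[0,1]$ be measurable and $\widetilde\beta(r,t)=\frac14\mathbf 1\{r\gamma(t)<1\}$, so that Assumption 1 says that $H_t$ has spectral gap at least $\gamma(t)$. With $\bar\gamma(u)=u^{-1}\int_0^u\gamma(t)\,\mathrm dt$,*

$$\tfrac14\,\pi\big((1-s\bar\gamma(\varpi))_+\big)\le\beta_\star(s)\le\pi\big((1-s\bar\gamma(\varpi))_+\big).$$

*Proof.* Here $k_t(v)\ge\gamma(t)$ for $v>0$, with equality for $v\le1/4$. The upper bound follows from (6) and $\sigma_V\le\nu\circ\varpi^{-1}$. For the lower bound, apply (6) to $V(t)=\frac14\nu(\mathsf G(t)\cap\{s\bar\gamma(\varpi)<1\})$. ∎

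**Remark 7.** The function $\beta$ tends to zero only if $\widetilde\beta(\cdot,t)$ does for almost every $t$. For $\beta_\star$ it suffices that this holds on a set of levels having positive measure in every interval $(0,u)$. Indeed, the integral in Definition 3 is then positive for all $z>0$. So $z_s\to0$ pointwise, and $\beta_\circ(s)\to0$ by dominated convergence. At all other levels $H_t$ may be reducible.

If $U$ has a spectral gap, Corollary 5 also identifies the worst-case WPI of $H$, up to factors of $\gamma_U$. To dispense with $\gamma_U$ we need a second function, which describes the motion between levels. Let

$$F(y)=\frac1c\int_{\mathsf T}\min\{m(t),y\}\,\mathrm dt .$$

This function is continuous and increases from $0$ to $1$. Choose $y_0$ with $F(y_0)=1/2$, and put $y_j=2^jy_0$ and $\mathsf J=\{j\in\mathbb Z:y_j<\nu(\mathsf G)\}$. The set $\mathsf J$ contains all $j\le0$. For $j\in\mathsf J$ define $\tau_j$ by $\{m>y_j\}=(0,\tau_j)$, and set

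$$w_j=\min\{F(y_j),1-F(y_j)\},\qquad\kappa_j=\frac{y_j}c\int_0^{\tau_j}k_t\Big(\frac{y_j}{8m(t)}\Big)\mathrm dt,\qquad R_j=\sum_{i=\min\{0,j\}}^{\max\{0,j\}}\frac1{\kappa_i}.$$

Here $w_j>0$ and $R_j$ may be infinite. With $\sup\emptyset=0$, define

$$\beta_{\mathrm{lev}}(s):=\sup\{w_j:\ j\in\mathsf J,\ w_jR_j>s\}.$$

**Theorem 8.** *Let $\nu$ be atomless and $\widetilde\beta$ normalised. Put $B=17\beta_\star+8\beta_{\mathrm{lev}}$ and $\widetilde\beta_{16}=\min\{1/4,16\widetilde\beta\}$. Under Assumption 1, for all $s>0$,*

$$\beta_H(273\,s)\le B(s). \tag{9}$$

*Conversely, for all $s>0$,*

$$\sup_{H\in\mathcal H(\widetilde\beta_{16})}\beta_H(s/48)\ge B(s)/100 . \tag{10}$$

For the profiles of Corollary 6 we have $\widetilde\beta_{16}=\widetilde\beta$.

**Remark 9.** For nonreversible kernels, convergence is obtained from a WPI for the form $\|f\|_\pi^2-\|Hf\|_\pi^2$; see [1, 4]. Suppose that Assumption 1 holds with $\mathcal E_{\nu_t}(H_t,g)$ replaced by

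$$\mathcal D_t(g):=\|g\|^2_{\nu_t}-\|H_tg\|^2_{\nu_t}=\int\operatorname{Var}_{H_t(x,\cdot)}(g)\,\nu_t(\mathrm dx).$$

The proofs of (7) and (9) use $H$ only through (2), (3) and (5), so they apply to $\int\mathcal D_t\,\mu(\mathrm dt)$. By Jensen's inequality this form is at most $\|f\|_\pi^2-\|Hf\|_\pi^2$. Both bounds therefore hold with the latter in place of $\mathcal E_\pi(H,f)$.

### 3.2 Proof of Theorem 4

We first prove the comparison, then the explicit bounds, and finally the converse. For bounded $f$ write

$$V_f(t):=\min_{a\in\mathbb R}\int_{\mathsf G(t)}(f-a)^2\,\mathrm d\nu .$$

On $\mathsf T$ this equals $m(t)\operatorname{Var}_{\nu_t}(f)$.

**Proposition 10.** *If $0\le f\le1$, then $V_f$ is admissible. Moreover, part (i) holds, $\beta_\star$ is nonincreasing and $0\le\beta_\star\le\beta$.*

*Proof.* The minimum may be restricted to $a\in[0,1]$, so $0\le V_f\le m$. For such $a$ and $t<u$,

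$$0\le\int_{\mathsf G(t)}(f-a)^2\,\mathrm d\nu-\int_{\mathsf G(u)}(f-a)^2\,\mathrm d\nu\le m(t)-m(u).$$

Minimising over $a$ gives $V_f(u)\le V_f(t)\le V_f(u)+m(t)-m(u)$. Thus $V_f$ is admissible. By (3) and (5),

$$\mathcal E_\pi(U,f)-s\,\mathcal E_\pi(H,f)\le J_s(V_f)\le\beta_\star(s),$$

and (7) follows by an affine change of $f$. Each $J_s(V)$ is nonincreasing in $s$, and $J_s(0)=0$. Finally, (4) with $r=s$ and $v=V(t)/m(t)$ gives $J_s(V)\le\beta(s)$. ∎

**Proposition 11.** *We have $\beta_\star(s)\le\beta_\circ(s)$.*

*Proof.* Fix an admissible $V$. Let $\gamma(t)=k_t(V(t)/m(t))$ on $\mathsf T$ and $\gamma=0$ elsewhere. Put

$$\Gamma(u)=\int_0^u\gamma(t)\,\mathrm dt,\qquad S=\{u>0:s\Gamma(u)<u\},\qquad\ell(u)=\sup\big([0,u]\setminus S\big).$$

Every $v\in[0,u]\setminus S$ satisfies $v\le s\Gamma(v)\le s\Gamma(u)$. Hence $\ell(u)\le s\Gamma(u)$, and (6) gives

$$c\,J_s(V)\le\int(u-\ell(u))\,\sigma_V(\mathrm du)=\int_0^\infty\sigma_V(E_t)\,\mathrm dt,\qquad E_t:=\{u:\ell(u)<t<u\}.$$

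It remains to show that $\sigma_V(E_t)\le z_s(v)+m(t)-m(v)$ for every $v\in[t,\infty]$.

Suppose first that $v\in\mathsf T\setminus S$. Every $u\ge v$ has $\ell(u)\ge v\ge t$, so $E_t\subseteq(t,v)$. Therefore $\sigma_V(E_t)\le m(t)-m(v)$.

In the remaining cases we have $V(v)\le z_s(v)$. For $v\notin\mathsf T$ both sides vanish. For $v\in\mathsf T\cap S$ it follows from the monotonicity of $V$ and $k_t$, which gives

$$\frac1v\int_0^vk_{t'}\Big(\frac{V(v)}{m(t')}\Big)\mathrm dt'\le\frac{\Gamma(v)}v<\frac1s .$$

Consequently $\sigma_V(E_t)\le V(t)\le V(v)+m(t)-m(v)\le z_s(v)+m(t)-m(v)$. ∎

**Proposition 12.** *We have $\beta_\circ(s)\le4\beta_\star(s/4)$.*

*Proof.* Let $W(t)=\sup_{u\ge t}\hat z_s(u)$. It is nonincreasing, and $0\le W\le m$. For $t\le u<t'$, the monotonicity of $\hat z_s-m$ gives

$$\hat z_s(u)\le\hat z_s(t')+m(u)-m(t')\le W(t')+m(t)-m(t').$$

So $W(t)\le W(t')+m(t)-m(t')$. Hence $W$ is admissible, and so is $V=W/2$.

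For $z>0$ let $u(z)=\sup\{u:\hat z_s(u)>z\}$, which is the length of the interval $\{W>z\}$. If $\hat z_s(u)>z$, then $z_s(u)>z$, and so $\int_0^uk_t(z/m(t))\,\mathrm dt\le u/s$. By monotone convergence this inequality also holds for $u=u(z)$. Since $k_t$ is nondecreasing,

$$\begin{aligned}\int_{\mathsf T}V(t)\,k_t\Big(\frac{V(t)}{m(t)}\Big)\mathrm dt&\le\int_{\mathsf T}\int_0^{W(t)}k_t\Big(\frac z{m(t)}\Big)\mathrm dz\,\mathrm dt=\int_0^\infty\!\!\int_0^{u(z)}k_t\Big(\frac z{m(t)}\Big)\mathrm dt\,\mathrm dz\\&\le\frac1s\int_0^\infty u(z)\,\mathrm dz=\frac1s\int_{\mathsf T}W(t)\,\mathrm dt .\end{aligned}$$

Therefore $J_{s/4}(V)\ge(\frac12-\frac14)\,c^{-1}\int W\ge\frac14\beta_\circ(s)$. ∎

The converse needs two constructions. The first slows a kernel down on prescribed sets.

**Lemma 13.** *Let $\eta$ be a probability measure and $\lambda$ a measurable function with values in $[0,1]$. Let $P$ be the kernel that, from $x$, proposes $y\sim\eta$, accepts with probability $a(x,y)=\min\{\lambda(x),\lambda(y)\}$, and otherwise stays at $x$. Then $P$ is reversible and positive, and*

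$$\mathcal E_\eta(P,g)\le\eta(\lambda g^2)\qquad\text{for }g\in\mathrm L^2(\eta), \tag{11}$$

$$\beta_P(r)\le\eta\big((1-r\lambda)_+\big)\qquad\text{for }r>0. \tag{12}$$

*Proof.* Reversibility follows from the symmetry of $a$. We have

$$\iint a(x,y)g(x)g(y)\,\eta(\mathrm dx)\eta(\mathrm dy)=\int_0^1\eta(g\mathbf 1_{\{\lambda>u\}})^2\,\mathrm du\ge0,$$

and the rejection probability at $x$ is at least $1-\lambda(x)$. Thus $\langle Pg,g\rangle_\eta\ge\eta((1-\lambda)g^2)$, which gives positivity and (11). For $0\le g\le1$,

$$\operatorname{Var}_\eta(g)-r\,\mathcal E_\eta(P,g)=\frac12\iint(g(x)-g(y))^2\,(1-ra(x,y))\,\eta(\mathrm dx)\eta(\mathrm dy).$$

Now (12) follows from $1-ra(x,y)\le(1-r\lambda(x))_++(1-r\lambda(y))_+$. ∎

The second construction turns an admissible function into a test function.

**Lemma 14.** *Let $\nu$ be atomless, $V$ admissible and $\delta>0$. There is an $f\colon\mathsf G\to\{-\frac12,0,\frac12\}$ such that $A=\{f\ne0\}$ satisfies $\nu(A\cap\mathsf G(t))\le V(t)$ for all $t>0$, and*

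$$\mathcal E_\pi(U,f)\ge\frac1{4(1+\delta)c}\int_{\mathsf T}V(t)\,\mathrm dt .$$

*Proof.* For $j\in\mathbb Z$ let $t_j=(1+\delta)^j$ and $L_j=\{t_j<\varpi\le t_{j+1}\}$. By admissibility, $a_j:=V(t_j)-V(t_{j+1})\le\nu(L_j)<\infty$. Choose $A_j\subseteq L_j$ of measure $a_j$ on which $\varpi$ is as small as possible. That is, for some threshold $h_j$,

$$L_j\cap\{\varpi<h_j\}\subseteq A_j\subseteq L_j\cap\{\varpi\le h_j\}.$$

Split $A_j$ into two parts of equal measure, and let $f=\frac12$ on one and $f=-\frac12$ on the other. Put $f=0$ outside $A=\bigcup_jA_j$.

Let $t\in[t_j,t_{j+1})$. Either $A_j\cap\mathsf G(t)$ is empty, or $A_j\supseteq L_j\setminus\mathsf G(t)$. In the second case

$$\nu(A_j\cap\mathsf G(t))=a_j-(m(t_j)-m(t))\le V(t)-V(t_{j+1}),$$

and the upper bound is trivial in the first. The sets $A_i$ with $i>j$ have total measure $V(t_{j+1})$. This proves the first claim.

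The function $f$ has integral zero over $\mathsf G(t_{j+1})$. Hence

$$V_f(t)\ge V_f(t_{j+1})=\tfrac14V(t_{j+1})\ge\tfrac14V((1+\delta)t).$$

Integrating over $t$ and using (3) proves the second claim. ∎

**Proposition 15.** *Part (iii) of Theorem 4 holds.*

*Proof.* Indices with $\beta_\star(s_i)=0$ may be discarded. For the others, choose an admissible $V_i$ and $\delta_i>0$ with $J_{s_i}(V_i)-\delta_i\ge(1-\varepsilon)\beta_\star(s_i)$. Apply Lemma 14 to the admissible function $\theta_iV_i$ and to $\delta_i$, obtaining $f_i$ and $A_i$. With $v_i=V_i/m$ we have $\nu_t(A_i)\le\theta_iv_i(t)$. Let $H_t$ be the kernel of Lemma 13 for $\eta=\nu_t$ and the jointly measurable function

$$\lambda_t(x)=\min\Big\{1,\ \inf_{i:\,x\in A_i}k_t(v_i(t))\Big\},\qquad\inf\emptyset=\infty .$$

For $r\ge1$, (12) and (4) give

$$\beta_{H_t}(r)\le\sum_i\nu_t(A_i)\big(1-rk_t(v_i(t))\big)_+\le\sum_i\theta_i\,\widetilde\beta(r,t)\le\widetilde\beta(r,t).$$

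For $r<1$ we have $\beta_{H_t}(r)\le1/4=\widetilde\beta(r,t)$. Thus $H\in\mathcal H(\widetilde\beta)$.

By (11), $\mathcal E_{\nu_t}(H_t,f_i)\le\frac14\theta_iv_i(t)\,k_t(v_i(t))$. Combining this with (3), Lemma 14 and $c^{-1}\int V_i\le1$, we obtain

$$\mathcal E_\pi(U,f_i)-s_i\,\mathcal E_\pi(H,f_i)\ge\tfrac14\theta_i\big(J_{s_i}(V_i)-\delta_i\big).$$

Since $0\le f_i+\frac12\le1$, the claim follows. ∎

Propositions 10, 11, 12 and 15 together prove Theorem 4.

### 3.3 Proof of Theorem 8

For $j\in\mathsf J$ we have $\nu(\varpi>\tau_j)\le y_j\le\nu(\varpi\ge\tau_j)<\infty$. So there are sets $D_j$ with

$$\{\varpi>\tau_j\}\subseteq D_j\subseteq\{\varpi\ge\tau_j\},\qquad\nu(D_j)=y_j .$$

They can be taken increasing in $j$: among indices sharing a value of $\tau_j$, choose them from the largest index downwards. We have $D_j\subseteq\mathsf G(t)$ for $t<\tau_j$, and $\mathsf G(t)\subseteq D_j$ for $t\ge\tau_j$. It follows that $\pi(D_j)=F(y_j)$. Normalisation gives $k_t\le1$ on $[0,1/4]$, so every $\kappa_j$ is finite.

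**Proposition 16.** *Inequality (9) holds.*

*Proof.* Let $0\le f\le1$, and let $M_j\in[0,1]$ be a median of $f$ under $\nu(\cdot\mid D_j)$.

*Step 1: the cost of moving the median.* Let $j\in\mathsf J$ and let $I=[a,b]$ lie between $M_{j-1}$ and $M_j$. We claim that

$$\kappa_j|I|^2\le8\,\mathcal E_\pi(H,f_I). \tag{13}$$

We may assume $a<b$. Under $\nu(\cdot\mid D_j)$, the function $g=(f_I-a)/(b-a)$ takes one of the values $0,1$ with probability at least $1/2$. It takes the other with probability at least $1/4$, because $D_{j-1}$ is half of $D_j$. Its variance is therefore at least $1/8$. Hence $V_g(t)\ge y_j/8$ for $t<\tau_j$. Now (3) and (5) give $\mathcal E_\pi(H,g)\ge\kappa_j/8$, which is (13).

*Step 2: reduction to the medians.* For $t\in\mathsf T$ define $i(t)\in\mathsf J$ by $y_{i(t)+1}<m(t)\le y_{i(t)+2}$. Then $D_{i(t)}\subseteq\mathsf G(t)$ and $\nu_t(D_{i(t)})\ge1/4$. Both $\{f\ge M_{i(t)}\}$ and $\{f\le M_{i(t)}\}$ thus have $\nu_t$-probability at least $1/8$, which implies

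$$(\nu_t(f)-M_{i(t)})^2\le8\operatorname{Var}_{\nu_t}(f).$$

Consequently

$$\begin{aligned}\operatorname{Var}_\pi(f)&\le\int\big[\operatorname{Var}_{\nu_t}(f)+(\nu_t(f)-M_{-1})^2\big]\mu(\mathrm dt)\\&\le17\,\mathcal E_\pi(U,f)+2\int(M_{i(t)}-M_{-1})^2\,\mu(\mathrm dt).\end{aligned} \tag{14}$$

The tails of $i(t)$ satisfy

$$\begin{aligned}\mu(i(t)\ge j)&=\mu(m>2y_j)\le\frac2c\int(m-y_j)_+\,\mathrm dt=2w_j&&(j\ge0),\\\mu(i(t)\le j-1)&=\mu(m\le2y_j)\le\frac2c\int\min\{m,y_j\}\,\mathrm dt=2w_j&&(j\le-1).\end{aligned} \tag{15}$$

*Step 3: Hardy's inequality.* Let $N$ be the first $j\ge0$ in $\mathsf J$ with $w_jR_j>s$, and $N=\infty$ if there is none. By (15), the levels with $i(t)\ge N$ contribute at most $2\beta_{\mathrm{lev}}(s)$ to the last integral in (14).

For $j\in\mathsf J$ with $0\le j<N$ we have $\kappa_j>0$. Let $I_j$ be the closed interval that is added to the convex hull of $M_{-1},\dots,M_{j-1}$ when $M_j$ is included, with $I_j=\{M_j\}$ if nothing is added. These intervals have disjoint interiors, $I_j$ lies between $M_{j-1}$ and $M_j$, and $|M_j-M_{-1}|\le\sum_{i=0}^j|I_i|$.

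Apply Lemma 1 with $a_j=\mu(i(t)=j)$ and $d_j=|I_j|$. By (15) and the choice of $N$, its constant satisfies $A\le2s$. Using (13) and (2), we get

$$\int_{\{i(t)\ge0\}}(M_{i(t)}-M_{-1})^2\,\mu(\mathrm dt)\le8s\sum_{j}\kappa_j|I_j|^2+2\beta_{\mathrm{lev}}(s)\le64s\,\mathcal E_\pi(H,f)+2\beta_{\mathrm{lev}}(s).$$

The same argument applies to the sequence $M_{-1},M_{-2},\dots$. There $M_{j-1}$ is reached through the steps with weights $\kappa_{-1},\dots,\kappa_j$, whose reciprocals sum to at most $R_j$. The second line of (15) then gives the same bound on $\{i(t)\le-2\}$. Inserting both bounds and (7) into (14) yields

$$\operatorname{Var}_\pi(f)\le(17+256)\,s\,\mathcal E_\pi(H,f)+17\beta_\star(s)+8\beta_{\mathrm{lev}}(s).\qquad∎$$

**Proposition 17.** *There is an $H\in\mathcal H(\widetilde\beta_{16})$ with $\beta_H(s/48)\ge\beta_{\mathrm{lev}}(s)/4$ for all $s>0$.*

*Proof.* Put $v_j(t)=y_j/(8m(t))$. Let $H_t$ be the kernel of Lemma 13 for $\nu_t$ and

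$$\lambda_t(x)=\min\big\{1,\ \inf\{2k_t(v_j(t)):\ j\in\mathsf J,\ t<\tau_j,\ x\in D_j\}\big\}.$$

Let $r\ge1$. The set $\{r\lambda_t<1\}$ is the union of those $D_j$ for which $t<\tau_j$ and $rk_t(v_j(t))<1/2$. By (4), each of these has $\nu_t(D_j)=8v_j(t)\le16\widetilde\beta(r,t)$. They are nested, so the same bound holds for their union. By (12) and Popoviciu's inequality, $H\in\mathcal H(\widetilde\beta_{16})$.

Suppose that $w_jR_j>s$. For $i$ between $0$ and $j$ inclusive, choose $d_i\ge0$ with $\sum d_i=1$ and $\sum\kappa_id_i^2=1/R_j$. If $R_j<\infty$, take $d_i=1/(\kappa_iR_j)$. Otherwise put all the weight on an index with $\kappa_i=0$.

Let $f=\sum d_i\mathbf 1_{D_i}$. It equals $1$ on the smaller of $D_0,D_j$ and $0$ outside the larger. Hence $\operatorname{Var}_\pi(f)\ge\pi(f=1)\,\pi(f=0)\ge w_j/2$.

On $\mathsf G(t)$, the function $f$ differs by a constant from $\sum_{i:\,t<\tau_i}d_i\mathbf 1_{D_i}$. For these indices put $e_i=y_ik_t(v_i(t))$. If $i\le l$, then $e_i\le2^{i-l}e_l$, so $e_i\le2^{-(l-i)/2}\sqrt{e_ie_l}$. By (11) and $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$,

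$$m(t)\,\mathcal E_{\nu_t}(H_t,f)\le2\sum_{i,l}d_id_l\,e_{\min\{i,l\}}\le2\sum_{i,l}2^{-|i-l|/2}\,d_i\sqrt{e_i}\,d_l\sqrt{e_l}\le12\sum_id_i^2e_i ,$$

where all indices are subject to $t<\tau_i$ and $t<\tau_l$. Integration over $t$ gives

$$\mathcal E_\pi(H,f)\le12\sum_i\kappa_id_i^2=\frac{12}{R_j}<\frac{12w_j}s .$$

Thus $\beta_H(s/48)\ge w_j/4$. Taking the supremum over $j$ finishes the proof. ∎

Finally, $\mathcal H(\widetilde\beta)\subseteq\mathcal H(\widetilde\beta_{16})$ and $\beta_H(s/48)\ge\beta_{U|H}(s)$. By Corollary 5 and Proposition 17, the left side of (10) is at least $\frac14\max\{\beta_\star(s),\beta_{\mathrm{lev}}(s)\}\ge B(s)/100$. This proves Theorem 8.

## 4 Examples

Below, $\asymp$, $\lesssim$ and $\gtrsim$ refer to large $s$, $n$ or $|j|$, with constants depending only on the fixed parameters of the example.

### 4.1 Independent Metropolis

Let $\nu$ be a probability measure. Independent Metropolis with proposal $\nu$ is the hybrid sampler with $H_t(x,\cdot)=m(t)\nu_t+(1-m(t))\delta_x$; see [12, Section 4.1]. Corollary 6 applies with $\gamma=m$, and $\bar\gamma(\varpi(x))$ is the acceptance probability at $x$.

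Take $\pi=\mathrm{Exp}(1)$ and $\nu=\mathrm{Exp}(\lambda)$ with $\lambda>1$, so that $\varpi(x)=e^{(\lambda-1)x}\ge1$ and $c=\lambda$. For $u\ge1$ we have $1\le u\bar\gamma(u)\le\lambda$ and $\pi(\varpi>u)=u^{-1/(\lambda-1)}$. Hence

$$\tfrac18(2\lambda s)^{-1/(\lambda-1)}\le\beta_\star(s)\le s^{-1/(\lambda-1)},\qquad s\ge1 .$$

In contrast, $\beta(s)\asymp s^{-1/\lambda}$. It is observed in [12] that this misses the exponent $1/(\lambda-1)$ known from [1], and the estimate of $\gamma_U$ is suggested as a possible cause. The display shows that the loss lies in (1), and that (7) removes it.

### 4.2 On-slice kernels without a spectral gap

Let $\alpha>0$ and $\gamma\colon\mathsf T\to(0,1]$, and consider the normalised profile

$$\widetilde\beta(r,t)=\tfrac14\min\{1,(r\gamma(t))^{-\alpha}\}.$$

It guarantees no spectral gap at any level. Optimising over $r$ gives $k_t(v)=C_\alpha\gamma(t)v^{1/\alpha}$ for $v\le1/4$, where $C_\alpha=\frac\alpha{1+\alpha}\big(\frac4{1+\alpha}\big)^{1/\alpha}$. If $m$ is continuous, then

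$$z_s(u)=\min\Big\{\frac{m(u)}4,\ \Big(\frac{C_\alpha s}u\int_0^u\gamma(t)\,m(t)^{-1/\alpha}\,\mathrm dt\Big)^{-\alpha}\Big\}. \tag{16}$$

**Example 18** (slow kernels at high levels). Let $m(t)=\min\{1,t^{-p}\}$ and $\gamma(t)=\min\{1,t^{-q}\}$, with $p>1$ and $q>1+p/\alpha$. Then

$$\beta(s)\asymp s^{-(p-1)/q},\qquad\beta_\star(s)\asymp s^{-(p-1)/(1+p/\alpha)} .$$

The first relation follows by splitting the integral in (1) at $s^{1/q}$.

For the second, the last term in (16) is of order $(\max\{1,u\}/s)^\alpha$. Splitting at $u_*=s^{\alpha/(\alpha+p)}$ gives $\int z_s\lesssim u_*^{1-p}$. For a large constant $C$ we have $z_s=m/4$ on $[Cu_*,\infty)$, and hence $\hat z_s=m/4$ there. So $\beta_\circ(s)\asymp u_*^{1-p}$, and (8) applies.

The exponent of $\beta$ tends to zero as $q\to\infty$, whereas the optimal exponent does not depend on $q$.

**Example 19** (slow kernels at low levels). Let $m(t)=1-t^p$ and $\gamma(t)=t^q$ on $(0,1)$, with $p>0$ and $q\alpha>1$. Then

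$$\beta(s)\asymp s^{-1/q},\qquad\beta_\star(s)\asymp s^{-\alpha(p+1)/(p+q\alpha)},$$

and the second exponent is strictly larger. The first relation follows by splitting at $s^{-1/q}$.

For the second, (16) gives $z_s(u)\lesssim\min\{1,(su^q)^{-\alpha}\}$, with a matching lower bound for $u\le1/2$. Let $u_*=s^{-\alpha/(p+q\alpha)}$, so that $(su_*^q)^{-\alpha}=u_*^p$. Taking $v=\max\{u,u_*\}$ in Definition 3 gives

$$\int_0^1\hat z_s(u)\,\mathrm du\lesssim u_*^{p+1}+\int_{u_*}^1(su^q)^{-\alpha}\,\mathrm du\lesssim u_*^{p+1}.$$

Conversely, let $u\le u_*/2$. If $u\le v\le u_*$, then $z_s(v)\gtrsim u_*^p$. If $v>u_*$, then $m(u)-m(v)\gtrsim u_*^p$. Thus $\hat z_s(u)\gtrsim u_*^p$, and $\beta_\circ(s)\asymp u_*^{p+1}$.

Here $\int z_s\asymp s^{-1/q}$, so averaging over lower levels gains nothing by itself. The whole improvement comes from the constraint that $V_f$ decreases no faster than $m$.

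Both functions $m$ arise from the exponential pair of Section 4.1, with $p=\lambda/|\lambda-1|$ and with $\lambda>1$ and $\lambda<1$ respectively. For that pair $\gamma_U>0$ by [12, Appendix A]. Let $a$ be the exponent of $\beta_\star$ in either example. By Section 2.1 and Corollary 5, every $H\in\mathcal H(\widetilde\beta)$ has $\alpha_H(n)\lesssim n^{-a}$, and some $H\in\mathcal H(\widetilde\beta)$ has $\alpha_H(n)\gtrsim n^{-a}/\log^2n$. So $a$ is the exact worst-case convergence exponent.

### 4.3 Hit-and-Run within slice sampling

Let $\nu$ be Lebesgue measure on $\mathbb R^d$ and $\varpi=e^{-\psi}$, where $\psi(x)=\sum_{i\in I}x_i^2+\sum_{i\notin I}x_i^4$ for some $I\subseteq\{1,\dots,d\}$. Let $H_t$ be Hit-and-Run on $\mathsf G(t)$. The comparison function obtained in [12, Section 4.3] for $d\ge4$ is $d^{2d}2^{6d}s^{-(d+2)/8}$.

We use the same input, namely the bound of [6] in the form stated in [12]. On a convex body whose ratio of circumradius to inradius is $\rho$, Hit-and-Run has spectral gap at least $2^{-33}d^{-2}\rho^{-2}$.

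For $v\ge1$, the set $\{\psi<v\}$ has inradius at least $v^{1/4}$ and circumradius at most $(dv)^{1/2}$. We may therefore take $\gamma(e^{-v})=2^{-33}d^{-3}v^{-1/2}$ for $v\ge1$, and $\gamma=0$ at the other levels. For every $v\ge0$,

$$\bar\gamma(e^{-v})\ge\int_1^2\gamma(e^{-v-w})\,e^{-w}\,\mathrm dw\ge2^{-36}d^{-3}(v+2)^{-1/2}.$$

Rescaling the coordinates shows that $\pi(e^{\psi/2})\le2^{d/2}$. Corollary 6 and Markov's inequality now give

$$\beta_\star(s)\le\pi\big(\psi>2^{-72}d^{-6}s^2-2\big)\le e\,2^{d/2}\exp\big(-2^{-73}d^{-6}s^2\big).$$

The same on-slice estimates thus yield Gaussian decay in $s$ in place of polynomial decay.

### 4.4 An ideal sampler without a spectral gap

Let $\nu$ be Lebesgue measure on $[e,\infty)$ and $\varpi(x)=x^{-1}(\log x)^{-1-a}$ with $a>0$. Take the profile of Corollary 6 with $\gamma(t)=(\log(1/t))^{-q}$ and $q\ge0$. As $j\to\infty$,

$$\tau_j\asymp2^{-j}j^{-1-a},\qquad w_j\asymp j^{-a},\qquad\kappa_j=c^{-1}y_j\tau_j\bar\gamma(\tau_j)\asymp j^{-1-a-q},\qquad w_jR_j\asymp j^{2+q}.$$

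As $j\to-\infty$ we have $w_j\asymp\kappa_j\asymp2^j$, so $w_jR_j$ stays bounded. Hence $\beta_{\mathrm{lev}}(s)\asymp s^{-a/(2+q)}$. Moreover $\beta(s)\asymp s^{-a/q}$ if $q>0$, and $\beta(s)=0$ for $s\ge1$ if $q=0$. Since $\beta_\star\le\beta$, Theorem 8 yields

$$\sup_{H\in\mathcal H(\widetilde\beta)}\beta_H(s)\asymp s^{-a/(2+q)} .$$

For $q=0$ every kernel in this class has the Dirichlet form of $U$, so $\beta_U(s)\asymp s^{-a/2}$. For $q>0$, chaining this best possible WPI for $U$ with (1) gives only

$$\inf_{s_1s_2=s}\big[\beta_U(s_1)+s_1\beta(s_2)\big]\asymp s^{-a/(2+q+2q/a)} .$$
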